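# A Sharp Log-Concavity Threshold for Smoothed Sums and the Computation of Mixture Portfolios on Subsets of Stocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a sum of $n$ independent random vectors, each confined to a set of diameter $c$, has a log-concave density once a standard Gaussian vector is added, provided $c^2\log n\le\kappa$ for a fixed $\kappa<2\pi^2$ and $n$ is large in terms of $\kappa$. The dimension and the distributions are otherwise arbitrary. We also determine the Hessian of the log density at every point, up to a factor tending to one. The constant is best possible: at $c^2\log n=2\pi^2$, a smoothed sum of fair coins can fail even to be unimodal.

The question arises from the universal portfolio of Qiu and Barron, which mixes over all $M^k$ ways of filling $k$ slots with $M$ stocks. When the ratio of any two returns within a period is bounded by a constant, we show that a randomized polynomial-time strategy follows this mixture over $T$ periods once $k$ exceeds a constant times $\sqrt{T\log T}$. At the smaller subset size that they propose, approximating the mixture's wealth is NP-hard.

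# 1 INTRODUCTION

Consider $M$ stocks over $T$ periods, and let $\underline{x}_t$ be the vector of their positive returns in period $t$. An investor who rebalances to a portfolio $\underline b$ every period multiplies wealth by

$$S_T(\underline b)=\prod_{t=1}^T \underline b\cdot\underline x_t .$$

The target is $S_T^{max}=\max_{\underline b}S_T(\underline b)$. Cover [9] approaches it by averaging over the simplex, which works well when $T$ is large compared to $M$. For the opposite case, Qiu and Barron [22] average over the portfolios obtained by placing one stock in each of $k$ slots of fixed weights. Under a volatility condition, with $k$ of order $\sqrt{T/\log M}$, their wealth exponent is within order $\sqrt{(\log M)/T}$ of the best. The average has $M^k$ terms, however, and their experiment uses $k=3$.

Cover's uniform average can be computed in polynomial time because its integrand is log-concave, as Kalai and Vempala [14] showed. A prior on subsets is discrete and seems to offer nothing of the kind. Our starting point is to look at the $T$ returns of a random subset portfolio. They form a sum of $k$ small independent vectors in $\mathbb R^T$, and wealth is a log-concave function of this sum. This leads to a question in probability. How small must independent vectors be for their sum, smoothed by a standard Gaussian, to be log-concave?

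There is an elementary sufficient condition. One vector with range of diameter $c$ is made log-concave by Gaussian noise of variance $c^2/4$ (compare Bardet et al. [4]). Dividing the noise among $n$ summands and applying Prékopa's theorem [21] gives the condition $c^2\le4/n$. For portfolios this calls for $k$ of order $T$, where the wealth guarantee is empty.

We show that the true threshold is $c^2\sim2\pi^2/\log n$. The dimension may far exceed $n$, and the conclusion holds at every point, however far into the tails. Thus no arrangement of vectors in any dimension is asymptotically worse than fair coins on a line. From this we obtain a variance inequality for smooth log-concave reweightings of arbitrary finite product measures, and then an algorithm for the subset mixture.

Several lines of earlier work are related. Odlyzko and Richmond [19] studied the eventual log-concavity of convolution powers of a fixed distribution on the integers. The constant $2\pi^2$ is familiar from the smoothing parameter of lattices (Micciancio and Regev [17]), where Poisson summation applies directly. McDonald and Barron [16] use auxiliary Gaussian variables to make neural network posteriors log-concave, for a continuous prior.

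The closest result we know is that of Mikulincer and Sohn [18]. They approximate the covariance of a product measure on $\{-1,1\}^n$ reweighted by a Gaussian function of one linear form. In our terms this is dimension one, with two-valued summands and $c$ polynomially small in $n$. The criteria of Bauerschmidt and Bodineau [5] and Eldan, Koehler and Zeitouni [11] allow any dimension but bound the operator norm of the whole interaction, which here may be as large as $n/\log n$. Other criteria are given by Ledoux [15] for continuous coordinates, by Guo, Spielman and Zhang [12] for binary coordinates, and by Chen and Wang [8] under a discrete curvature condition.

# 2 SUMMARY OF METHODS AND RESULTS

Logarithms are natural, $\gamma$ is the standard Gaussian density, and $\preceq$ is the order on symmetric matrices.

## 2.1 LOG-CONCAVITY THEORY

Let $X_1,\ldots,X_n$ be independent random vectors in $\mathbb R^r$, each supported on a set of diameter at most $c$. Let $Z$ be an independent standard Gaussian vector. Write $p$ for the density of $X_1+\cdots+X_n+Z$, and set

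$$\Sigma_y=\sum_{j=1}^n\operatorname{Cov}\big(X_j\mid X_1+\cdots+X_n+Z=y\big).$$

**Theorem 1** *(a) For every $0<\kappa<2\pi^2$ and $0<\eta<1$ there is a constant $A=A(\kappa,\eta)\ge e$ such that, if $c^2\log(An)\le\kappa$, then for every $y\in\mathbb R^r$,*

$$(1-\eta)(I+\Sigma_y)^{-1}\preceq-\nabla^2\log p(y)\preceq(1+\eta)(I+\Sigma_y)^{-1}. \tag{1}$$

*In particular, $p$ is log-concave.*

*(b) If $r=1$, the $X_j$ are uniform on $\{-c/2,c/2\}$, $c^2\log n=2\pi^2$, and $n$ is odd and large, then $p$ has a strict local minimum at zero.*

For example, suppose $|X_j|\le\sqrt r$ and $\varepsilon>0$. Then $n^{-1/2}\sum_jX_j+\varepsilon Z$ is log-concave whenever $n/\log n\ge r/(4\varepsilon^2)$ and $n$ exceeds an absolute constant.

The proof is an induction on $n$. Revealing all but a fraction $1/L$ of the summands costs a factor $L$ in the error of a covariance formula. The smaller system has room for a slightly stronger interaction, which we spend on a weak Gaussian observation of the sum. The error turns out to be carried by nearly periodic functions of that observation, so averaging gains a factor $L^{2\pi^2/\kappa}$. The gain exceeds the cost exactly when $\kappa<2\pi^2$.

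For the next result, let $\sigma_j$ range over a finite set $\Omega_j$ with positive weights $\nu_j$. Let $a_j:\Omega_j\to\mathbb R^r$ have image of diameter at most $c$, and put $V=\sum_{j=1}^na_j(\sigma_j)$. The Gibbs sampler chooses a coordinate uniformly and redraws it from its conditional distribution.

**Theorem 2** *For every $0<\kappa<2\pi^2$ and $0<\varepsilon\le1/2$ there is a constant $A\ge e$ with the following property. Suppose $c^2\log(An)\le\kappa$, and let $q$ be positive, twice continuously differentiable and log-concave. Then the distribution*

$$\mu(\sigma)\propto(q*\gamma)(V)\prod_j\nu_j(\sigma_j)$$

*satisfies, for all functions $f_j$,*

$$\operatorname{Var}\sum_jf_j(\sigma_j)\le(1+\varepsilon)\sum_j\operatorname{Var}f_j(\sigma_j), \tag{2}$$

*and its Gibbs sampler has spectral gap at least $\frac12n^{-3/2}$.*

## 2.2 UNIVERSAL PORTFOLIOS

Fix slot weights $0<\alpha_j\le2/k$ that sum to one. These include equal weights and the weights of [22], which are proportional to $3,3,4,5,\ldots,k+1$. For $\sigma\in\{1,\ldots,M\}^k$, let $\underline b(\sigma)$ put weight $\alpha_j$ on stock $\sigma_j$. The mixture has wealth

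$$S^{mix}_{T,k}=M^{-k}\sum_\sigma S_T(\underline b(\sigma)).$$

In period $t+1$ it holds the mean of $\underline b(\sigma)$ under $\mu_t(\sigma)\propto S_t(\underline b(\sigma))$. We measure volatility by

$$v_t=\max_{i,l}x_{t,i}/x_{t,l},\qquad Q=\sum_{t=1}^T(v_t-1)^2.$$

**Theorem 3** *For every $v>1$ there is a constant $K_v$ with the following property. Suppose all $v_t\le v$ and*

$$k^2\ge K_vQ\log(ek). \tag{3}$$

*Then for each $t\le T$ the Gibbs sampler for $\mu_t$ has spectral gap at least $\frac12k^{-3/2}$. Consequently, for $0<\varepsilon<1$, a randomized strategy using only past returns achieves a wealth within a factor $e^{\varepsilon}$ of $S^{mix}_{T,k}$, with probability at least $1-\varepsilon$. For fixed $v$, its number of operations is polynomial in $M,T,k$ and $1/\varepsilon$.*

Since $Q\le(v-1)^2T$, a subset size of order $\sqrt{T\log T}$ satisfies (3). As we recall in Section 4.2,

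$$S^{mix}_{T,k}\ge S_T^{max}\exp\{-Q/(4k)-k\log M\}. \tag{4}$$

The drop in the wealth exponent is then at most of order $\log M\sqrt{(\log T)/T}$. This is a logarithmic factor above the bound in [22], and the update of Helmbold et al. [13] remains cheaper if only a worst-case guarantee is wanted. Theorem 3 provides the mixture itself, along with samples from its posterior on subsets. Some increase in $k$ is unavoidable for that purpose.

**Theorem 4** *Use equal weights or the weights of [22]. For every $v>1$ there is a constant $K'_v$ such that approximating $S^{mix}_{T,k}$ within a factor $e^k$ is NP-hard on markets with all $v_t\le v$ and $T\le K_v'k^2$. It is also NP-hard on markets with all $v_t\le v$ and $k=\lceil\sqrt{T/\log M}\,\rceil$.*

Theorems 3 and 4 leave a factor of order $\sqrt{\log T}$ in the subset size. The constant $2\pi^2$ is sharp for log-concavity, and we do not claim that it is the threshold for computation.

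# 3 LOG-CONCAVITY ANALYSIS

In this section we reduce Theorem 1(a) to a covariance bound, prove that bound, and then treat the example in part (b).

## 3.1 A COVARIANCE FORMULATION

With $\Omega_j,\nu_j,a_j,V$ as in Section 2.1, call

$$\mu(\sigma)\propto e^{-|V|^2/2}\prod_j\nu_j(\sigma_j)$$

a *system* of size $n$ and step $c$. Translating $V$, or tilting by $e^{\theta\cdot V}$, gives another such system. Conditioning on coordinates gives a smaller one.

For a family $f=(f_j)$ of functions on the sets $\Omega_j$, write $Y_f=\sum_jf_j(\sigma_j)$. We take each $f_j$ modulo constants and use the inner product

$$\langle f,g\rangle=\sum_j\operatorname{Cov}(f_j(\sigma_j),g_j(\sigma_j)).$$

Define operators $C$ and $B$ by

$$(Cf)_j=E[Y_f\mid\sigma_j],\qquad Bg=\sum_j\operatorname{Cov}(a_j(\sigma_j),g_j(\sigma_j)).$$

The adjoint of $B$ is $(B^*w)_j=w\cdot a_j$. We have

$$\operatorname{Cov}(Y_f,Y_g)=\langle g,Cf\rangle,\qquad\operatorname{Cov}(V,Y_f)=BCf,\qquad\operatorname{Cov}V=BCB^*.$$

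Put $\Sigma=BB^*=\sum_j\operatorname{Cov}a_j(\sigma_j)$ and $N=I+B^*B$. The error we shall control is $\mathcal E=NCN-N$. Equivalently,

$$C=N^{-1}+N^{-1}\mathcal EN^{-1}. \tag{5}$$

Its quadratic form is

$$\langle g,\mathcal Eg\rangle=\operatorname{Var}(Y_g+Bg\cdot V)-|Bg|^2-\|g\|^2. \tag{6}$$

Suppose $\|\mathcal E\|\le\eta\le1$. Since $BN^{-1}=(I+\Sigma)^{-1}B$ has norm at most $1/2$, equation (5) gives

$$\|C\|\le2,\qquad\|BC\|\le1, \tag{7}$$

$$(1-\eta)(I+\Sigma)^{-1}\preceq I-\operatorname{Cov}V\preceq(1+\eta)(I+\Sigma)^{-1}. \tag{8}$$

**Lemma 1** *For $0<\kappa<2\pi^2$ and $\eta>0$ there is a constant $A\ge e$ such that every system with $c^2\log(An)\le\kappa$ has $\|\mathcal E\|\le\eta$.*

This implies Theorem 1(a). Indeed, finitely valued $X_j$, conditioned on $\sum_jX_j+Z=y$, form a system with $V=\sum_jX_j-y$, and $-\nabla^2\log p(y)=I-\operatorname{Cov}V$. So (8) is (1). In general, approximate each $X_j$ uniformly by a finitely valued vector with values in its support. All terms of (1) converge at each $y$.

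The constant in Lemma 1 comes from the following one-dimensional fact.

**Lemma 2** *Let $G$ be normal with mean zero and variance $D\ge1$. For bounded measurable $F$,*

$$\Big|EF(G)-E\int_0^1F(G-\theta)\,d\theta\Big|\le3e^{-2\pi^2D}E|F(G)|+2E|F(G)-F(G-1)|.$$

**Proof**: Let $\phi$ be the density of $G$ and put $\bar\phi(u)=\int_0^1\phi(u+\theta)d\theta$. We must bound $\int F(\phi-\bar\phi)$. Poisson summation gives

$$\vartheta(u):=\sum_{m\in\mathbb Z}\phi(u+m)=1+2\sum_{l\ge1}e^{-2\pi^2Dl^2}\cos2\pi lu.$$

Hence $\phi_0=\phi(1-1/\vartheta)$ satisfies $|\phi_0|\le3e^{-2\pi^2D}\phi$, which accounts for the first term.

The integer translates of $\phi_1=\phi-\bar\phi-\phi_0$ sum to zero. Therefore $\phi_1(u)=\Gamma(u)-\Gamma(u+1)$, where

$$\Gamma(u)=\sum_{m\ge0}\phi_1(u+m)=-\sum_{m<0}\phi_1(u+m).$$

Use the first sum for $u\ge0$ and the second for $u<0$. Since $\phi$ is monotone on each half-line, the terms from $\phi-\bar\phi$ total at most $\phi(u)$ in absolute value. Those from $\phi_0$ total at most $3e^{-2\pi^2D}(1+\sqrt{\pi D/2})\phi(u)\le\phi(u)$. Thus $|\Gamma|\le2\phi$. Finally, $\int F\phi_1=\int\Gamma(u)[F(u)-F(u-1)]\,du$. ∎

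## 3.2 DETAILS OF THE INDUCTION

Fix an integer $L\ge2$ so large that

$$D:=\frac{\log L}{\kappa}\ge4,\qquad13L^{1-2\pi^2/\kappa}\le\frac14.$$

We may assume $\eta\le1/(12L)$. Constants in $O(\cdot)$ depend only on $\kappa$ and $L$. The symbol $o(1)$ denotes a quantity tending to zero with $c+1/n$, uniformly over systems, test functions, the stages defined below, and $A$.

Assume the conclusion of Lemma 1 for all sizes below $n$. We shall show that a system of size $n$ with $c^2\log(An)\le\kappa$ satisfies

$$\|\mathcal E\|\le\eta\quad\Longrightarrow\quad\|\mathcal E\|\le\eta/2+o(1). \tag{9}$$

To see that this suffices, choose $n_0,c_0$ so that the $o(1)$ is at most $\eta/4$ for $n>n_0$ and $c\le c_0$. Replace $a_j$ by $\theta a_j$ for $0\le\theta\le1$. Then $\|\mathcal E\|$ is continuous in $\theta$, vanishes at $\theta=0$, and cannot lie in $(3\eta/4,\eta]$. So it is at most $\eta$ at $\theta=1$.

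For $n\le n_0$, expand $|V|^2$ about one configuration. This shows that $\mu$ is within a factor $e^{n^2c^2/2}$ of a product measure, so $\|C-I\|\le e^{n^2c^2}-1$. Also $\|B\|^2\le nc^2$. Taking $A$ large makes $c$ small enough to settle these sizes and to ensure $c\le c_0$.

To prove (9), we observe the system in stages. Draw $\sigma$ from $\mu$. At stage $(\ell,\tau)$, independently draw a uniform set $R$ of $\ell$ coordinates and $W\sim N(0,\tau I)$. We observe $R$, the coordinates outside $R$, and $\xi=\tau V+W$. A subscript $*$ means conditioning on these observations. With $s=1+\tau$, the remaining coordinates have distribution proportional to

$$\exp\{-s|V|^2/2+\xi\cdot V\}\prod_{j\in R}\nu_j(\sigma_j).$$

This is a system of size $\ell$ and step $\sqrt s\,c$. We define $B_*$ using the unscaled $a_j$, so its operators are $C_*$, $\sqrt sB_*$, $N_*=I+sB_*^*B_*$ and $\mathcal E_*$.

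Set $m=\lfloor n/(2L)\rfloor$ and $\delta=Dc^2$. We may assume $m\ge n/(3L)$ and $\delta\le1$. Starting from $(n,0)$, we lower $\ell$ to $2m$, raise $\tau$ to $\delta$, and then lower $\ell$ to $m$. For $\ell\le2m$,

$$(1+\delta)c^2\log(A\ell)\le c^2\log(An)-c^2\log L+\delta\kappa\le\kappa.$$

Hence $\|\mathcal E_*\|\le\eta$ at every stage. At the first stage this is the premise of (9), and afterwards it is the induction hypothesis.

Let $\pi_j$ and $\pi_{*j}$ be the distributions of $\sigma_j$ before and after conditioning.

**Lemma 3** *At every stage and for every $i\in\Omega_j$,*

$$1\le E\big[\pi_j(i)/\pi_{*j}(i)\mid j\in R\big]\le e^{2c^2}.$$

**Proof**: Jensen's inequality gives the lower bound and reduces the upper bound to the case in which all other coordinates are observed. Let $P_i$ be the distribution of those coordinates and $\xi$, given $\sigma_j=i$, and let $P=\sum_l\pi_j(l)P_l$. The expectation is then

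$$\int(dP/dP_i)^2\,dP_i\le\max_l\int(dP_l/dP_i)^2\,dP_i.$$

Under $P_i$, the ratio $dP_l/dP_i$ is proportional to $e^{-d\cdot(V-W)}$, where $d=a_j(l)-a_j(i)$. Moreover $V$ comes from a system of size $n-1$, so by (8) all its exponential tilts have covariance at most $I$. The cumulant generating function $\Lambda$ of $-d\cdot(V-W)$ therefore has $\Lambda''\le2c^2$. The last integral equals $e^{\Lambda(2)-2\Lambda(1)}\le e^{2c^2}$. ∎

## 3.3 PROOF OF THE COVARIANCE BOUND

Fix $g$ with $\|g\|=1$ and $Eg_j(\sigma_j)=0$ for each $j$. Put $w=Bg$. At stage $(\ell,\tau)$ let $\lambda=n/\ell\le3L$, and define on the coordinates in $R$

$$h=\lambda g,\qquad f=h+sB_*^*w,\qquad\psi=C_*f.$$

Also set

$$\beta=\operatorname{Cov}_*(V,Y_f)-w,\qquad\Theta(\ell,\tau)=E\operatorname{Var}_*Y_f-s|w|^2-\lambda.$$

By (6), $\Theta(n,0)=\langle g,\mathcal Eg\rangle$. We show that $\Theta$ changes little along the stages and is small at one of the last.

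To compare conditional and unconditional quantities, define

$$h'_j(i)=\frac{\pi_j(i)}{\pi_{*j}(i)}h_j(i),\qquad w'=w-B_*h'.$$

Each $h_j'$ has conditional mean zero.

**Lemma 4** *At every stage, $E\|h-h'\|_*^2$ and $E|w'|^2$ are $o(1)$, while $E\|h\|_*^2$ and $E\|h'\|_*^2$ are $\lambda+o(1)$. Furthermore,*

$$E\|\psi-h\|_*^2\le\lambda\eta^2+o(1),\qquad E\big(|\beta|^2+\|B_*^*\beta\|_*^2\big)\le\lambda\eta^2+o(1).$$

**Proof**: Lemma 3 gives $\lambda\le E\|h'\|_*^2\le\lambda e^{2c^2}$ and

$$E\|h-h'\|_*^2\le\lambda^2E\sum_{j\in R}\sum_i\pi_j(i)g_j(i)^2\Big(\frac{\pi_{*j}(i)}{\pi_j(i)}-2+\frac{\pi_j(i)}{\pi_{*j}(i)}\Big)\le\lambda(e^{2c^2}-1).$$

Let $w_j=\operatorname{Cov}(a_j(\sigma_j),g_j(\sigma_j))$. Then $w=\sum_jw_j$, $B_*h'=\lambda\sum_{j\in R}w_j$ and $\sum_j|w_j|^2\le c^2$. The variance formula for sampling without replacement gives $E|w'|^2\le2\lambda c^2$.

Now put $\tilde B=\sqrt sB_*$ and $e_0=\|h-h'\|_*+\sqrt s|w'|$. Since

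$$f=N_*h'+(h-h')+\tilde B^*\sqrt s\,w',$$

the vector $z=N_*^{-1}f$ satisfies $\|z-h'\|_*\le e_0$. By (5), $\psi=z+N_*^{-1}\mathcal E_*z$. Thus $\|\psi-h\|_*\le\eta\|h'\|_*+3e_0$. Also,

$$\sqrt s\,\beta=\tilde BN_*^{-1}(h-h'+\mathcal E_*z)-(I+\tilde B\tilde B^*)^{-1}\sqrt s\,w'.$$

Both $\tilde BN_*^{-1}$ and $(I+\tilde B\tilde B^*)^{-1}$ are contractions into $\mathbb R^r$ equipped with the norm $(|u|^2+\|\tilde B^*u\|_*^2)^{1/2}$. In this norm $\sqrt s\,\beta$ is therefore at most $\eta\|h'\|_*+2e_0$. Since $s\ge1$ and $Ee_0^2=o(1)$, the claims follow. ∎

**Lemma 5** *At every stage, $|\Theta(\ell,\tau)-\Theta(n,0)|\le3L\eta^2+o(1)$.*

**Proof**: Passing from $\ell$ to $\ell-1$ reveals a uniformly chosen coordinate in $R$. For any family $u$, this lowers the expected conditional variance of $Y_u$ by $E\|C_*u\|_*^2/\ell$. At the same time, $f$ becomes $f+h/(\ell-1)$ and $\lambda$ increases by $\lambda/(\ell-1)$. Using (7),

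$$\begin{aligned}\Theta(\ell-1,\tau)-\Theta(\ell,\tau)&=\frac1\ell E\big(2\langle h,\psi\rangle_*-\|\psi\|_*^2-\lambda\big)+O(\ell^{-2})\\&=\frac1\ell E\big(\|h\|_*^2-\lambda-\|\psi-h\|_*^2\big)+O(\ell^{-2}).\end{aligned}$$

By Lemma 4, the absolute values of these changes total at most $\eta^2\sum_{\ell>m}n/\ell^2+o(1)\le3L\eta^2+o(1)$.

For the Gaussian observation we use the standard identity [7], [10]

$$\frac{d}{d\tau}E\operatorname{Var}_*Y=-E|\operatorname{Cov}_*(V,Y)|^2,$$

valid for any fixed function $Y$ of $\sigma$. Including the dependence of $f$ on $s$ gives $\partial_\tau\Theta=-E|\beta|^2=O(1)$. The resulting change is $O(\delta)=o(1)$. ∎

For $j\in R$ and $i\in\Omega_j$, let

$$\Delta_j(i)=\operatorname{Cov}_*(V,Y_f\mid\sigma_j=i)-\operatorname{Cov}_*(V,Y_f).$$

The next lemma supplies the approximate periodicity needed for Lemma 2.

**Lemma 6** *At some stage $(\ell,\delta)$ with $m<\ell\le2m$,*

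$$E\sum_{j\in R}|\Delta_j(\sigma_j)|^2=O(1).$$

**Proof**: Write $\beta_\ell$ for $\beta$ at stage $(\ell,\delta)$, and let $J$ be the next coordinate revealed. The law of total covariance gives $E_*\Delta_J(\sigma_J)=-B_*C_*\psi/\ell$. By (7) and Lemma 4, this has root mean square $O(1/\ell)$.

The vector $\beta_{\ell-1}$ differs from $\beta_\ell+\Delta_J(\sigma_J)$ only through the change in $f$. Again by (7), the difference has root mean square $O(1/\ell)$. Since $E|\beta_\ell|^2=O(1)$ at every stage, expanding the square gives

$$E|\Delta_J(\sigma_J)|^2\le E|\beta_{\ell-1}|^2-E|\beta_\ell|^2+O(1/\ell).$$

The sum over $m<\ell\le2m$ is $O(1)$, so some term is $O(1/m)$. Multiply that term by $\ell$. ∎

**Proof of Lemma 1**: Work at the stage given by Lemma 6, and put $\zeta=\psi-h+sB_*^*\beta$. By the definitions and Lemma 4,

$$\Theta=E\langle h,\psi\rangle_*+sE(w\cdot\beta)-\lambda=E\langle h',\zeta\rangle_*+o(1).$$

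Since $\pi_{*j}h'_j=\pi_jh_j$ and $\sum_i\pi_j(i)h_j(i)=0$, this says

$$\Theta=E\sum_{j\in R}\sum_i\pi_j(i)h_j(i)\big[\zeta_j(i)-\zeta_j(\sigma_j)\big]+o(1). \tag{10}$$

The coefficients $\pi_j(i)h_j(i)$ do not depend on $W$.

Fix $R$ and $j\in R$, and let $V'=\sum_{l\in R\setminus j}a_l(\sigma_l)$. For $u\in\mathbb R^r$, let $\Phi(u)$ be the mean of $\sum_{l\in R\setminus j}f_l(\sigma_l)$ under the distribution proportional to

$$\exp\{-s|V'|^2/2+u\cdot V'\}\prod_{l\in R\setminus j}\nu_l(\sigma_l).$$

Given the observations and $\sigma_j=i$, these coordinates have exactly this distribution, with

$$u=U_i:=\xi-s\sum_{l\notin R}a_l(\sigma_l)-sa_j(i).$$

Hence $\psi_j(i)=f_j(i)+\Phi(U_i)$ and $\nabla\Phi(U_i)=w+\beta+\Delta_j(i)$.

Put $U=U_{\sigma_j}$, $d=a_j(i)-a_j(\sigma_j)$ and $F(u)=d\cdot(\nabla\Phi(u)-w)$. The function $F$ is bounded, and $U_i=U-sd$. Therefore

$$F(U)=d\cdot(\beta+\Delta_j(\sigma_j)),\qquad F(U)-F(U-sd)=d\cdot(\Delta_j(\sigma_j)-\Delta_j(i)).$$

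Integrating $\nabla\Phi$ from $U$ to $U_i$ gives

$$\zeta_j(i)-\zeta_j(\sigma_j)=s\Big[F(U)-\int_0^1F(U-\theta sd)\,d\theta\Big]-s\,d\cdot\Delta_j(\sigma_j).$$

Given $\sigma$ and $R$, the vector $U$ is a constant plus $W$. If $d\ne0$, its component along $d$, in units of $s|d|$, has variance $\delta/(s|d|)^2\ge D/s^2\ge1$. Apply Lemma 2 on each line parallel to $d$. The conditional mean of $\zeta_j(i)-\zeta_j(\sigma_j)$ is then bounded in absolute value by the conditional mean of

$$3se^{-2\pi^2D/s^2}|d\cdot\beta|+O(c)\big(|\Delta_j(i)|+|\Delta_j(\sigma_j)|\big).$$

Insert this in (10), write $\pi_j|h_j|=\pi_{*j}|h_j'|$, and use the Cauchy–Schwarz inequality. By Lemma 6, the terms involving $\Delta$ contribute $O(c)$. For the other term,

$$E\sum_{j\in R}\sum_i\pi_{*j}(i)(d\cdot\beta)^2=2E\|B_*^*\beta\|_*^2\le2\lambda\eta^2+o(1).$$

Since $s=1+o(1)$ and $\lambda\le3L$, we obtain

$$|\Theta|\le3\sqrt2\,e^{-2\pi^2D}\lambda\eta+o(1)\le13L^{1-2\pi^2/\kappa}\eta+o(1)\le\eta/4+o(1).$$

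Lemma 5 now gives $|\langle g,\mathcal Eg\rangle|\le\eta/2+o(1)$. As $\mathcal E$ is self-adjoint, this proves (9), Lemma 1 and Theorem 1(a). ∎

**Remark** The Gaussian observation is Eldan's stochastic localization [10]. Revealing random coordinates underlies the work of Alev and Lau [1] and Anari, Liu and Oveis Gharan [2]. Chen and Eldan [7] place both in one framework. Here the revealing makes room for the Gaussian observation, which in turn reduces the error.

## 3.4 SHARPNESS OF THE CONSTANT

**Proof of Theorem 1(b)**: The density $p$ is even, with Fourier transform $\cos^n(c\omega/2)e^{-\omega^2/2}$. Since $n$ is odd,

$$p''(0)=-\frac1{2\pi}\int_{-\pi/c}^{\pi/c}\cos^n(c\omega/2)\,G(\omega)\,d\omega,$$

where

$$G(\omega)=\sum_{m\in\mathbb Z}(-1)^m(\omega+2\pi m/c)^2e^{-(\omega+2\pi m/c)^2/2}.$$

Give $\omega$ the density proportional to $\cos^n(c\omega/2)$ on this interval. Then $E\omega^2=(4+o(1))/(nc^2)$, and $|\omega|\le n^{-1/4}$ except with probability $O(n^{-3})$.

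On that range, the term $m=0$ is at most $\omega^2$. Because $e^{-2\pi^2/c^2}=1/n$, the terms $m=\pm1$ total $-(8\pi^2+o(1))/(nc^2)$, and the remaining terms total $O(n^{-3})$. Since $G$ is uniformly bounded,

$$EG(\omega)\le\frac{4-8\pi^2+o(1)}{nc^2}<0.$$

Thus $p''(0)>0$. ∎

# 4 MIXTURE PORTFOLIO ANALYSIS

We first treat general log-concave reweightings. We then approximate wealth by one of them, and finally consider smaller subsets.

## 4.1 LOG-CONCAVE REWEIGHTING

The following argument is from [1], [2], in the form given in [7].

**Lemma 7** *Suppose a distribution on $n$ coordinates satisfies (2) with $\varepsilon=1/2$, and continues to do so after conditioning on any coordinates. Then its Gibbs sampler has spectral gap at least $\frac12n^{-3/2}$.*

**Proof**: For a function $G$, put $f_j=E[G\mid\sigma_j]$. Then $\|f\|^2=\operatorname{Cov}(G,Y_f)$, so (2) gives $\|f\|^2\le\frac32\operatorname{Var}G$. Revealing one of $\ell$ remaining coordinates at random therefore retains a fraction at least $1-3/(2\ell)$ of the expected variance. With one coordinate left, the expected variance is the Dirichlet form of the sampler. Finally, $\prod_{\ell=2}^n(1-\frac3{2\ell})\ge\frac12n^{-3/2}$. ∎

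**Proof of Theorem 2**: Take $A$ from Lemma 1, with $\eta<1$ small enough that $(1+4\eta)/(1-\eta)\le1+\varepsilon$. Give $(\sigma,y)$ the density proportional to $q(y)\gamma(y-V)\prod_j\nu_j(\sigma_j)$. Then $\sigma$ has distribution $\mu$, and given $y$ it forms a system. Below, operators and norms refer to that system.

The density of $y$ is proportional to $pq$, where $p$ is the density in Theorem 1 for the product measure. By (1), its negative logarithm has Hessian $H\succeq(1-\eta)(I+BB^*)^{-1}$. The Brascamp–Lieb inequality [6] states that $\operatorname{Var}G(y)\le E[\nabla G\cdot H^{-1}\nabla G]$.

Apply this to $G(y)=E[Y_f\mid y]$. Its gradient is $BCf=BN^{-1}f'$, where $f'=f+\mathcal EN^{-1}f$. We have

$$\nabla G\cdot(I+BB^*)\nabla G=\langle f',(I-N^{-1})f'\rangle\le\langle f,(I-N^{-1})f\rangle+3\eta\|f\|^2.$$

Also, by (5),

$$\operatorname{Var}(Y_f\mid y)\le\langle f,N^{-1}f\rangle+\eta\|f\|^2.$$

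Adding the two parts of the variance gives

$$\operatorname{Var}Y_f\le\frac{1+4\eta}{1-\eta}E\|f\|^2\le(1+\varepsilon)\sum_j\operatorname{Var}f_j(\sigma_j).$$

Conditioning on a coordinate replaces $\Omega_j$ by a single point and preserves the hypotheses. So Lemma 7 applies. ∎

## 4.2 COMPUTING THE MIXTURE

Wealth is log-concave in the returns, but it is not of the form $q*\gamma$. We use an upper approximation that agrees with it to third order.

**Lemma 8** *For each $v>1$ there are $\rho>0$ and a smooth convex function $P$ on $\mathbb R$ such that $\varphi(u)=Ee^{-P(u+\rho Z)}$, with $Z$ standard normal, satisfies*

$$u\le\varphi(u)\le u\,e^{(u-1)^4}\qquad(1/v\le u\le v).$$

**Proof**: For small $0<\theta\le1/2$, the function $-\log u-\theta(u-1)^4$ has positive second derivative near $[1/v,v]$. Extend it to a smooth $P_0$ on $\mathbb R$ whose second derivative is positive everywhere and constant outside a compact set. Let $\chi$ be smooth, compactly supported and equal to one near $[1/v,v]$. Put

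$$P(u)=P_0(u)+\chi(u)\sum_{i=0}^3t_i(u-1)^i.$$

The function $\log(\varphi(u)/u)$ is smooth in $u,\rho,t_0,\ldots,t_3$. At $\rho=0$ it equals $\theta(u-1)^4-\sum_it_i(u-1)^i$ on the interval. By the implicit function theorem, there are $t_i(\rho)\to0$ for which it vanishes at $u=1$ together with its first three derivatives. For small $\rho>0$, $P$ is convex and the fourth derivative of $\log(\varphi(u)/u)$ lies in $[0,48\theta]$ on the interval. Taylor's theorem completes the proof. ∎

**Proof of Theorem 3**: Rescale each period so that $1\le x_{t,i}\le v_t$, and write $u_t=\underline b(\sigma)\cdot\underline x_t$. Shortening the horizon only decreases $Q$. So by Lemma 7 it suffices to prove (2), with $\varepsilon=1/2$, for a distribution $\mu$ obtained from $\mu_T$ by fixing any slots.

For $z\in\prod_t[1,v_t]$, let

$$\tilde\mu(\sigma)\propto\prod_t\varphi(u_t/z_t),$$

with the same slots fixed. By Brouwer's theorem we may choose $z$ so that $z_t=E_{\tilde\mu}u_t$ for all $t$. This distribution has the form in Theorem 2, with

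$$V_t=\frac{u_t}{\rho z_t},\qquad q(y)=\prod_te^{-P(\rho y_t)},\qquad c^2=\frac{4Q}{\rho^2k^2}.$$

For $K_v$ large, (3) lets us apply Theorems 1 and 2 with $\kappa=1$ and $\varepsilon=1/4$. In particular $c\le1$.

We next show that $\tilde\mu$ is concentrated where Lemma 8 is accurate, even after fixing one more slot. Put $s_t=(v_t-1)/\sqrt k$. Since $\sum_j\alpha_j^2\le2/k$, inequality (2) gives $\operatorname{Var}u_t\le s_t^2$. This holds under every exponential tilt by $u_t$, and also given $\sigma_j=i$. Hence, given $\sigma_j=i$, the variable $u_t$ is sub-Gaussian with parameter $s_t$, and its fourth central moment is at most $16s_t^4$.

To locate its conditional mean, write $F=-\log(q*\gamma)$, which satisfies $\nabla^2F\preceq I$. Replace the contribution of slot $j$ to $V$ by a variable vector $a$. The normalizing constant is proportional to $\int q(y+a)p_{-j}(y)\,dy$, where $p_{-j}$ is the smoothed density of the sum over the other slots. By Theorem 1, $p_{-j}$ is log-concave. By Prékopa's theorem [21] that marginals of log-concave functions are log-concave, so is this integral as a function of $a$. Differentiating its logarithm twice in a direction $d$ gives

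$$\operatorname{Var}(d\cdot\nabla F(V))\le E[d\cdot\nabla^2F(V)d]\le|d|^2.$$

Now move $a$ along the segment between two values of $a_j$, with velocity $d$ equal to their difference. The mean contribution of the other slots to $u_t$ changes at a rate equal to minus its covariance with $d\cdot\nabla F(V)$. This is at most $cs_t$ in absolute value. Slot $j$ itself changes $u_t$ by at most $2s_t$. Thus every conditional mean is within $3s_t$ of $z_t$, and

$$E_{\tilde\mu}[(u_t-z_t)^4\mid\sigma_j=i]\le(5s_t)^4.$$

By Lemma 8, $\mu=\tilde\mu e^{-\mathcal R}/\mathcal Z$, where $\mathcal Z$ is a normalizing constant and $0\le\mathcal R\le\sum_t(u_t-z_t)^4$. For $K_v$ large,

$$E_{\tilde\mu}[\mathcal R\mid\sigma_j=i]\le625(v-1)^2Q/k^2\le\log(6/5).$$

We have $\mu\le\tilde\mu/\mathcal Z$ pointwise. By Jensen's inequality, each one-slot marginal of $\mu$ is at least $5/(6\mathcal Z)$ times that of $\tilde\mu$. Consequently

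$$\operatorname{Var}_\mu Y_f\le\frac{1}{\mathcal Z}\operatorname{Var}_{\tilde\mu}Y_f\le\frac5{4\mathcal Z}\sum_j\operatorname{Var}_{\tilde\mu}f_j\le\frac32\sum_j\operatorname{Var}_\mu f_j.$$

This proves the bound on the spectral gap.

Every state has probability at least $M^{-k}v^{-T}$, and the Gibbs sampler has nonnegative spectrum. So it reaches total variation error $\varepsilon'$ in

$$O\big(k^{3/2}(k\log M+T\log v+\log(1/\varepsilon'))\big)$$

steps, each costing $O(MT)$ operations. In each period, hold the average of $\underline b(\sigma)$ over $J$ independent runs. Its expected $\ell_1$ distance from the mixture's portfolio is at most $\sqrt{M/J}+2\varepsilon'$. The log returns differ by at most $v$ times the $\ell_1$ distance. Choose $J$ and $\varepsilon'$ so that $vT(\sqrt{M/J}+2\varepsilon')\le\varepsilon^2$, and apply Markov's inequality. ∎

For (4) we use Maurey's sampling argument. Draw the $\sigma_j$ independently according to a maximizing portfolio. Then $\operatorname{Var}u_t\le(v_t-1)^2/(2k)$. Since $(\log u)''\ge-1$ for $u\ge1$, the expected log wealth is at least $\log S_T^{max}-Q/(4k)$. Some $\sigma$ does at least this well, and it has prior weight $M^{-k}$.

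## 4.3 SMALLER SUBSETS

**Proof of Theorem 4**: There are constants $d$ and $\theta>0$ for which it is NP-hard to decide whether a graph of maximum degree $d$ has an independent set of size $k$ or none larger than $(1-\theta)k$ [3], [20]. Take its $M$ vertices as stocks. We may assume $k\ge M/(d+1)$, since otherwise the first alternative holds. For $k\ge4$, both choices of weights satisfy $j/k^2\le\alpha_j\le2/k$.

Let $G$ be the edge–vertex incidence matrix. Add rows containing a single one until every column has $d$ ones. Then add zero rows until the number $r\le2dM$ of rows is a power of two. Multiply $G$ on the left by a Hadamard matrix, and call the resulting rows $z_1,\ldots,z_r$. Their entries lie in $[-d,d]$, and

$$\sum_l(z_l\cdot\underline b)^2=r|G\underline b|^2.$$

For a small rational $\omega>0$, use each return vector $\underline1\pm\omega z_l$ exactly $T/(2r)$ times. Then all $v_t\le v$, and

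$$\frac{T\omega^2}2|G\underline b|^2\le-\log S_T(\underline b)\le\frac{T\omega^2}{2(1-\omega^2d^2)}|G\underline b|^2.$$

Put $e_0=d\sum_j\alpha_j^2\le2d/k$. An independent set of size $k$ gives $k!$ choices of $\sigma$ with $|G\underline b(\sigma)|^2=e_0$. Their total prior weight is at least $(e(d+1))^{-k}$.

In the second alternative, take any $\sigma$ and consider the slots $j>\theta k/2$. A maximal family of disjoint pairs of these slots holding equal or adjacent stocks has at least $\theta k/4$ pairs. Each pair adds at least $2(\theta/(2k))^2$ to $|G\underline b(\sigma)|^2$. Hence this quantity is always at least $e_0+\theta^3/(8k)$.

Choose the constant $\omega$ small enough that $e_0/(1-\omega^2d^2)\le e_0+\theta^3/(16k)$. The resulting lower and upper bounds on the mixture's wealth in the two alternatives have ratio at least

$$(e(d+1))^{-k}\exp\{T\omega^2\theta^3/(32k)\}.$$

This exceeds $e^{3k}$ for a suitable $T=O(k^2)$ divisible by $2r$, which proves the first claim. For the second, with $M$ large, append periods in which all returns equal one until $T=\lfloor k^2\log M\rfloor$. ∎
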